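# Lagrange multiplier manifolds and smoothed analysis of optimal value functions in smooth-convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study programs that are convex in a decision vector ranging over a compact convex set, and whose objective and $m$ constraints have Lipschitzian gradients in $d$ parameters. The graph of the multiplier multifunction is shown to be a Lipschitzian manifold. The optimal value is twice differentiable almost everywhere on its domain, jointly in the parameters and right-hand sides.

Suppose the multipliers are bounded and the right-hand side is averaged over a ball of radius $\sigma\le1$. Then marginal values along a parameter segment have mean total variation $O(m/\sigma)$. For fixed $m$ and $d$, on average $O((\sigma\varepsilon)^{-d/2})$ columns solve the whole family within $\varepsilon\le\sigma$. Examples show that both estimates fail without averaging.

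If the parameters are also optimized, over a cube and with randomly perturbed linear cost, the resulting nonconvex program has with high probability an exact augmented dual. For fixed $d$ it is then solved globally within $\varepsilon$ by a number of convex subproblems that is logarithmic in $1/\varepsilon$ and polynomial in $m$, the data bounds, and the inverse noise levels and failure probability.

*Key words:* Lagrange multipliers, marginal values, second derivatives, decomposition, smoothed analysis.

## 1. Introduction

For $u\in\mathbb R^m$ and $v\in Q=[0,1]^d$, where $m,d\ge1$, let $p(u,v)$ be the optimal value in

$$
(\mathrm P_{u,v})\qquad \text{minimize } f_0(v,x)\text{ over }x\in C\text{ with }\ f_i(v,x)+u_i\begin{cases}\le0,& i=1,\dots,\ell,\\ =0,& i=\ell+1,\dots,m.\end{cases}
$$

The following assumption is in force throughout.

**(A)** $C\subset\mathbb R^n$ is nonempty, compact and convex. The function $f_i$ is convex in $x$ for $0\le i\le\ell$ and affine in $x$ for $i>\ell$. Both $f_i$ and $\nabla_vf_i$ are continuous on $Q\times C$, and $\nabla_vf_i$ is Lipschitzian in $v$, uniformly in $x$.

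Apart from compactness and the Lipschitz condition, this is the mixed smooth-convex case of Rockafellar [21]. It includes bounded linear programs whose matrix depends smoothly on $v$. Write

$$F=(f_1,\dots,f_m),\qquad L(v,x,y)=f_0(v,x)+y\cdot F(v,x),\qquad Y_\infty=\mathbb R^\ell_+\times\mathbb R^{m-\ell}.$$

Let $K(u,v)$ consist of the pairs $(y,z)$ such that $z=\nabla_vL(v,x,y)$ for some saddlepoint $(x,y)$ of $L(v,x,y)+y\cdot u$ on $C\times Y_\infty$. This is the union, over the optimal solutions, of the multiplier sets of [21].

The first-order theory is well developed. Under a constraint qualification, $K$ estimates the subgradients of $p$, and the saddlepoints determine its directional derivatives [21, Theorems 2 and 4]. Integral versions are due to Milgrom and Segal [17] and, for definable nonconvex data, to Bolte, Pauwels and Traoré [4].

Much more is known when $p$ is convex, convex-concave or lower-$\mathscr C^2$. The subgradient graph is then a Lipschitzian manifold, second derivatives exist almost everywhere, and the gradient has locally bounded variation [1, 16, 18, 22]. Under (A), however, $p$ need not belong to any of these classes. The usual second-order theory for general perturbations [5, 25] relies on smoothness in $x$ and on growth or nondegeneracy conditions, either assumed or obtained generically. None of this is supplied by (A).

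We show that all three properties nevertheless hold under (A), with $K$ in the role of the subgradient mapping. The proof provides coordinates on the graph of $K$ in which $u$ is nonexpansive. This gives quantitative estimates, independent of $n$, when $u$ is subject to small random errors as in smoothed analysis [24]. Two computational questions can then be answered.

The first is how many solutions must be stored to solve $(\mathrm P_{u,v})$ approximately for every $v$. For one parameter and a fixed feasible set, the known orders are $\varepsilon^{-1}$ for general dependence on the parameter [10] and $\varepsilon^{-1/2}$ for concave dependence [11]. We obtain the mean order $\varepsilon^{-d/2}$ with moving constraints (Theorem 3). At a particular $u$ the exponent can be arbitrarily close to $d$ (Section 7).

The second is the minimization of $p$ over $v$, a task raised in [21] in connection with decomposition. This is a nonconvex program with $d$ complicating variables [9]. Its exact solution is NP-hard already for $d=1$ [19]; see [6] for the complexity of linear programs with a matrix parameter. Standard bounds that branch only on $v$ may be accurate only to first order [13]. For bounded multipliers and fixed $d$, we prove that a branch-and-bound method needs, with high probability, polynomially many convex subproblems per digit of accuracy (Theorem 5). The nearest smoothed results known to us concern binary programs [3] and low-rank quasiconcave objectives on a fixed polytope [14].

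## 2. Saddlepoints and bounded multipliers

Fix $R>0$ and put $Y=\{y\in Y_\infty:|y|\le R\}$. Define

$$\varphi(y,v)=\min_{x\in C}L(v,x,y),\qquad p_R(u,v)=\max_{y\in Y}\{\varphi(y,v)+y\cdot u\}.\tag{2.1}$$

By the minimax theorem, $p_R$ is the minimum over $C$ of $f_0$ plus $R$ times the Euclidean norm of the constraint violation. Thus $p_R\le p$. Define $K_R$ like $K$, with $Y$ in place of $Y_\infty$. Choose $M>0$, $Z$ and $\kappa$ such that on $Q\times C\times Y$

$$\|\nabla_vF\|\le M,\qquad|\nabla_vL|\le Z,\qquad|\nabla_vL(v,x,y)-\nabla_vL(v',x,y)|\le\kappa|v-v'|.$$

Our quantitative results are stated for $p_R$ and need no constraint qualification. They become statements about $p$ under the condition

**(H)** $K(u,v)\neq\emptyset$, and $|y|<R$ for every $(y,z)\in K(u,v)$.

**Proposition 1.** (i) *The sets $K_R(u,v)$ are nonempty, compact and connected. The function $p_R$ is Lipschitzian. If $K_R(u,v)=\{(y,z)\}$, then $p_R$ is differentiable at $(u,v)$ with gradient $(y,z)$.*

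(ii) *$K$ and $K_R$ have the same elements with $|y|<R$. Wherever* (H) *holds, $p=p_R$ and $K=K_R$.*

(iii) *The set $\Omega=\{(u,v):v\in\operatorname{int}Q,\ u\in\operatorname{int}\operatorname{dom}p(\cdot,v)\}$ is open and has full measure in $\operatorname{dom}p$. Each of its points has a neighborhood on which* (H) *holds for all large $R$.*

**Proof.** (i) The saddlepoints on $C\times Y$ form the product of the primal and dual solution sets. These are nonempty, compact and convex, and $K_R(u,v)$ is a continuous image of their product. If $(x,y)$ and $(x',y')$ are saddlepoints at $(u,v)$ and $(u',v')$, then

$$
\begin{aligned}
L(v',x',y)-L(v,x',y)+y\cdot(u'-u)&\le p_R(u',v')-p_R(u,v)\\
&\le L(v',x,y')-L(v,x,y')+y'\cdot(u'-u).
\end{aligned}\tag{2.2}
$$

This gives Lipschitz continuity. As $(u',v')\to(u,v)$, the cluster points of $(x',y)$ and $(x,y')$ are saddlepoints at $(u,v)$. In the singleton case both bounds therefore equal $y\cdot(u'-u)+z\cdot(v'-v)$ to first order.

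(ii) A point of $Y$ with $|y|<R$ maximizes a linear function over $Y$ if and only if it does so over $Y_\infty$. This proves the first assertion. Under (H) the two dual problems have the same value and the same solutions, which proves the second.

(iii) The sets $\operatorname{dom}p(\cdot,v)$ are closed and convex, and they are $M$-Lipschitzian in $v$ for the Hausdorff distance. Suppose one contains the ball of radius $\eta$ about $u$. Comparison of support functions shows that the one for $v'$ contains the ball of radius $\eta-M|v'-v|$, when this is positive. Hence $\Omega$ is open. It has full measure by Fubini's theorem, because convex sets have null boundaries. Finally, the multipliers are the subgradients of the convex function $p(\cdot,v)$. At the center of such a ball they exist and satisfy $\eta|y|\le\max f_0-\min f_0$. ∎

We use the following facts from [8]. A Lipschitzian mapping $\Theta:\mathbb R^k\to\mathbb R^k$ is differentiable almost everywhere, carries null sets to null sets, and satisfies, for measurable $E$,

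$$\int_E|\det\nabla\Theta|=\int\#\big(E\cap\Theta^{-1}(q)\big)\,dq.\tag{2.3}$$

A nonexpansive mapping $\Theta:\mathbb R^{k+1}\to\mathbb R^k$ satisfies

$$\int\mathcal H^1\big(E\cap\Theta^{-1}(q)\big)\,dq\le\operatorname{vol}E.\tag{2.4}$$

Here $\mathcal H^1$ is one-dimensional Hausdorff measure. For a connected set it is at least the diameter.

## 3. Coordinates on the multiplier graph

Fix a closed ball $U\subset\mathbb R^m$ of radius $\sigma>0$, and set

$$\lambda=\frac{\sigma}{mR},\qquad\mu=2\kappa+\frac{4M^2}{\lambda}=2\kappa+\frac{4mRM^2}{\sigma}.\tag{3.1}$$

The purpose of this choice of $\lambda$ is that

$$\operatorname{vol}(U+\lambda Y)\le(1+1/m)^m\operatorname{vol}U\le e\operatorname{vol}U.\tag{3.2}$$

For $w=(y,v)$ and $\xi=(\xi_1,\xi_2)$ in $\mathbb R^m\times\mathbb R^d$, put

$$Jw=(\lambda y,\mu v),\qquad\|w\|^2=\lambda|y|^2+\mu|v|^2,\qquad\|\xi\|_*^2=|\xi_1|^2/\lambda+|\xi_2|^2/\mu.$$

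These norms are dual to each other, and $\|Jw\|_*=\|w\|$.

For $w,w'\in Y\times Q$ we have $L(v',x,y')=L(v',x,y)+(y'-y)\cdot F(v',x)$. Expanding both terms about $v$ produces an error of at most $\frac\kappa2|v'-v|^2+M|y'-y||v'-v|$. By (3.1), therefore,

$$L(v',x,y')\le L(v,x,y)+\big(F(v,x),\nabla_vL(v,x,y)\big)\cdot(w'-w)+\tfrac14\|w'-w\|^2.\tag{3.3}$$

Thus $\frac14\|w\|^2-L$ is convex in $w$ for each $x$, and so is its maximum $\frac14\|w\|^2-\varphi(w)$. We can accordingly apply Minty's parametrization [18] to $\varphi$, although we cannot apply it to $p$.

For each of the $3^d$ faces $S$ of $Q$, including $Q$ itself, let $G_S$ be the set of pairs $(w,\zeta)$ with $w\in Y\times S$ and

$$\varphi(w')\le\varphi(w)-\zeta\cdot(w'-w)+\tfrac14\|w'-w\|^2\quad\text{for all }w'\in Y\times S.\tag{3.4}$$

**Proposition 2.** *The mapping $(w,\zeta)\mapsto\xi=\zeta+Jw$ is a bijection of $G_S$ onto $\mathbb R^{m+d}$. For any two points of $G_S$,*

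$$\|\zeta'-\zeta\|_*\le\|\xi'-\xi\|_*,\qquad\|w'-w\|\le2\|\xi'-\xi\|_*.\tag{3.5}$$

**Proof.** Let $\chi$ equal $\frac14\|\cdot\|^2-\varphi$ on $Y\times S$ and $+\infty$ elsewhere. Condition (3.4) says that $\xi-\frac12Jw\in\partial\chi(w)$. Equivalently, $w$ minimizes $\chi(w)+\frac14\|w\|^2-\xi\cdot w$, and this function has exactly one minimizer.

Adding two instances of (3.4) gives $(\zeta'-\zeta)\cdot(w'-w)\ge-\frac12\|w'-w\|^2$. Hence

$$\|\xi'-\xi\|_*^2=\|\zeta'-\zeta\|_*^2+2(\zeta'-\zeta)\cdot(w'-w)+\|w'-w\|^2\ge\|\zeta'-\zeta\|_*^2.$$

The second estimate follows from $Jw=\xi-\zeta$. ∎

**Proposition 3.** *Let $w=(y,v)$ and $\zeta=(u,-z)$. If $(y,z)\in K_R(u,v)$, with associated saddlepoint $(x,y)$, then*

$$L(v',x,y')\le\varphi(w)-\zeta\cdot(w'-w)+\tfrac14\|w'-w\|^2\quad\text{for all }w'\in Y\times Q.\tag{3.6}$$

*In particular $(w,\zeta)\in G_Q$. Conversely, if $(w,\zeta)\in G_Q$ and $v\in\operatorname{int}Q$, then $(y,z)\in K_R(u,v)$.*

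**Proof.** At a saddlepoint, $L(v,x,y)=\varphi(w)$ and $(y'-y)\cdot(F(v,x)+u)\le0$. Thus (3.3) yields (3.6).

For the converse, let $X$ be the set of minimizers of $L(v,\cdot,y)$ on $C$. Danskin's formula for the directional derivative of a minimum [5], combined with (3.4), gives

$$\min_{x\in X}\big(F(v,x)+u,\ \nabla_vL(v,x,y)-z\big)\cdot(w'-w)\le0\quad\text{for all }w'\in Y\times Q.$$

By the minimax theorem, a single convex combination of these vectors works for all $w'$. Let it have points $x_j\in X$ and weights $\omega_j$. Since $v$ is interior,

$$z=\sum\omega_j\nabla_vL(v,x_j,y),\qquad(y'-y)\cdot\Big(\sum\omega_jF(v,x_j)+u\Big)\le0\quad(y'\in Y).\tag{3.7}$$

Put $x=\sum\omega_jx_j\in X$. By convexity in $x$, the function

$$w'\mapsto\sum\omega_jL(v',x_j,y')-L(v',x,y')$$

is nonnegative on $Y\times Q$, and it vanishes at $w$. Its $v$-gradient at $w$ is zero, so $z=\nabla_vL(v,x,y)$. Its derivative in each direction $y'-y$ is nonnegative, so (3.7) gives $(y'-y)\cdot(F(v,x)+u)\le0$. Hence $(x,y)$ is a saddlepoint. ∎

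We write $u(\xi),v(\xi),y(\xi),z(\xi)$ for the Lipschitzian functions that parametrize $G_Q$. Thus

$$\xi=(u+\lambda y,\ \mu v-z).\tag{3.8}$$

At points arising from $K_R$, the second component lies in $[-Z,\mu+Z]^d$.

## 4. Second derivatives and mean estimates

We state three theorems here and prove them in Section 5. The first uses nothing beyond (A).

**Theorem 1.** (a) *The set $\{(u,v,y,z):v\in\operatorname{int}Q,\ (y,z)\in K(u,v)\}$ is a Lipschitzian manifold of dimension $m+d$. That is, locally and after a linear change of coordinates, it is the graph of a Lipschitzian mapping on an open subset of $\mathbb R^{m+d}$.*

(b) *At almost every $a=(u,v)\in\operatorname{dom}p$ one has $K(a)=\{\nabla p(a)\}$, and there is a symmetric matrix $H$ such that*

$$\sup\{|k-\nabla p(a)-Hh|:k\in K(a+h)\}=o(|h|),\tag{4.1}$$

$$p(a+h)=p(a)+\nabla p(a)\cdot h+\tfrac12h\cdot Hh+o(|h|^2).\tag{4.2}$$

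In the next two theorems, $\mathbb E$ denotes the mean over $u\in U$.

**Theorem 2.** *Let $d=1$. For almost every $u\in U$, the set $K_R(u,v)$ is a singleton $\{(y_u(v),z_u(v))\}$ for all but countably many $v\in(0,1)$. The total variations over these values of $v$ satisfy*

$$\operatorname{Var}z_u\le\Lambda(u),\qquad\operatorname{Var}y_u\le\frac{\Lambda(u)}{2M},$$

*where $\Lambda$ is measurable and*

$$\mathbb E\,\Lambda\le e\Big(2Z+2\kappa+\frac{4mRM^2}{\sigma}\Big).$$

**Corollary.** *For any $d$, the gradient of $p$ has locally bounded variation on $\Omega$.*

**Proof.** By Proposition 1 it suffices to treat $p_R$. Its distributional second derivatives in $u$ are measures, by convexity. Given $h\in\mathbb R^d$, apply Theorem 2 to the segments $t\mapsto v_0+th$ contained in $Q$. The bounds are uniform in $v_0$. By Fubini's theorem, $\partial_h\nabla_up_R$ and $\partial_h^2p_R$ are locally finite measures. Polarization in $h$ supplies the remaining derivatives. ∎

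For a finite set $A\subset C$ of *columns*, the restricted master problem of Dantzig–Wolfe type has the value

$$p^A(u,v)=\max_{y\in Y}\min_{x\in A}\{L(v,x,y)+y\cdot u\}\ge p_R(u,v).$$

By the minimax theorem, it yields a convex combination of the columns whose penalized cost is at most $p^A(u,v)$.

**Theorem 3.** *Let $0<\varepsilon\le\sigma\le1$. For each $u\in U$ there is a set $A$ of at most $N(u)$ columns such that*

$$p^A(u,v)\le p_R(u,v)+\varepsilon\quad\text{for all }v\in Q,\tag{4.3}$$

*where $N$ is measurable and $\mathbb E\,N\le\gamma(\sigma\varepsilon)^{-d/2}$. The constant $\gamma$ depends only on $m,d,R,M,Z,\kappa$.*

The proof builds $A$ by column generation, and the bound holds in whatever order violations of (4.3) are presented. We do not estimate the work of finding violations, nor do we claim that $\gamma$ is polynomial in $m$.

## 5. The main arguments

**Proof of Theorem 1.** By Propositions 1–3, the linear coordinates $(\xi,w)$ represent the part of the graph with $|y|<R$ as the graph of $w(\xi)$ over the open set

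$$\{\xi:|y(\xi)|<R,\ v(\xi)\in\operatorname{int}Q\}.$$

Since $R$ is arbitrary, (a) follows.

For (b), put $\Theta(\xi)=(u(\xi),v(\xi))$. By (2.3) and the preservation of null sets, almost every $a\in\mathbb R^m\times\operatorname{int}Q$ is such that $\Theta$ has a nonsingular derivative at every point of $\Theta^{-1}(a)$. All points of this fiber are then isolated. But the fiber is an affine copy of $K_R(a)$, which is nonempty and connected. It is therefore a single point $\xi_0$, and $K_R(a)=\{\nabla p_R(a)\}$.

Let $\Theta(\xi)=a+h$ with $h\to0$. By (3.8), $\xi$ remains bounded, so $\xi\to\xi_0$. Nonsingularity now gives

$$\xi-\xi_0=\nabla\Theta(\xi_0)^{-1}h+o(|h|).$$

By (3.8), $(y,z)$ is a linear function of $\xi$ and $(u,v)$. This proves (4.1) for $K_R$, with some matrix $H$.

Since $\nabla p_R\in K_R$ almost everywhere, the Lipschitzian functions

$$h\mapsto t^{-2}\big[p_R(a+th)-p_R(a)-t\nabla p_R(a)\cdot h\big]$$

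have gradients converging to $Hh$ in $L^\infty$ on bounded sets as $t\downarrow0$. They vanish at the origin, so they converge locally uniformly to a function with gradient $Hh$. Thus $H$ is symmetric and (4.2) holds for $p_R$. Letting $R$ run through the positive integers and using Proposition 1(ii) and (iii), we obtain (b). ∎

In the rest of this section, lengths and volumes in $\xi$-space refer to the Euclidean norm $\|\cdot\|_*$. By (3.5), the mapping $\xi\mapsto u(\xi)/\sqrt\lambda$ is nonexpansive.

**Proof of Theorem 2.** Let $E_u=\{\xi:u(\xi)=u,\ 0<v(\xi)<1\}$. For $u\in U$, these sets lie in $(U+\lambda Y)\times[-Z,\mu+Z]$. Hence (2.4) and (3.2) give

$$\mathbb E\,\mathcal H^1(E_u)\le e(\mu+2Z)/\sqrt\mu.$$

Set $\Lambda(u)=\sqrt\mu\,\mathcal H^1(E_u)$, which has the required mean, and suppose $\Lambda(u)<\infty$. The fibers of $E_u$ over the values of $v$ are disjoint and connected. Any fiber that is not a singleton has positive length, so there are only countably many such fibers.

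Take $v_0<\dots<v_k$ with singleton fibers $\xi^0,\dots,\xi^k$. The part of $E_u$ over $[v_{j-1},v_j]$ is compact and maps onto that interval with connected fibers. It is therefore connected. Consecutive parts share only one point, so

$$\sum_j\|\xi^j-\xi^{j-1}\|_*\le\mathcal H^1(E_u).$$

By (3.5), the increments of $z$ are at most $\sqrt\mu$ times those of $\xi$. By (3.8) with $u$ fixed, the increments of $y$ are at most $1/\sqrt\lambda$ times those of $\xi$. Since $\sqrt{\lambda\mu}\ge2M$, both estimates follow. ∎

**Proof of Theorem 3.** We use a packing argument, as in Dudley's approximation of convex bodies [7], but only near the slice determined by $u$.

Start with $A=\emptyset$ and $p^A=+\infty$. If (4.3) fails at $v$, let $\hat y$ attain the maximum defining $p^A(u,v)$. Take one proximal step in the dual:

$$y=\operatorname*{argmax}_{y'\in Y}\Big\{\varphi(y',v)+y'\cdot u-\frac\lambda2|y'-\hat y|^2\Big\},\qquad u'=u-\lambda(y-\hat y).$$

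Then $y$ solves the dual problem (2.1) at $(u',v)$. Choose $x$ so that $(x,y)$ is a saddlepoint there, and add $x$ to $A$. Let $(w,\zeta)$ be the associated point of $G_Q$, with coordinate $\xi$. Put $\hat w=(\hat y,v)$ and

$$\rho=\|\hat w-w\|=|u'-u|/\sqrt\lambda.$$

Consider an earlier column $x_j$, with data $w_j,\zeta_j,\xi^j$, and let $\delta=\|\xi-\xi^j\|_*$. Apply (3.6) for $x_j$ at $\hat w$, and then (3.4) for $(w,\zeta)$ at $w_j$:

$$
\begin{aligned}
p_R(u,v)+\varepsilon&<L(v,x_j,\hat y)+\hat y\cdot u\\
&\le\big[\varphi(w)+\hat y\cdot u-\zeta\cdot(\hat w-w)\big]+(\zeta-\zeta_j)\cdot(\hat w-w_j)\\
&\qquad+\tfrac14\|w_j-w\|^2+\tfrac14\|\hat w-w_j\|^2.
\end{aligned}
$$

The bracket equals $\varphi(w)+y\cdot u-\rho^2$, which is at most $p_R(u,v)-\rho^2$. By (3.5),

$$\varepsilon+\rho^2<\delta(\rho+2\delta)+\delta^2+\tfrac14(\rho+2\delta)^2\le8\delta^2+\tfrac12\rho^2.$$

Thus the new coordinate is at distance greater than $t/4$ from all earlier ones, where $t=(\varepsilon+\rho^2)^{1/2}$.

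Let $\gamma$ denote varying constants with the permitted dependence. Since $\rho\le2R\sqrt\lambda$, we have $t\le\gamma\sqrt\sigma$. Put $t_k=2^k\sqrt\varepsilon$ for those $k\ge0$ with $t_k\le\gamma\sqrt\sigma$, and assign a column to class $k$ if $t_k\le t<2t_k$. The balls of radius $t_k/8$ about the coordinates in class $k$ are disjoint. They lie in

$$T_k(u)=\big\{\xi:\ |u(\xi)-u|\le3\sqrt\lambda\,t_k,\ \ \operatorname{dist}(\xi_2,[-Z,\mu+Z]^d)\le\sqrt\mu\,t_k\big\}.$$

For fixed $\xi$, the fraction of $u\in U$ with $\xi\in T_k(u)$ is at most $\gamma(t_k/\sqrt\sigma)^m$. This fraction is zero unless $\xi_1/\sqrt\lambda$ lies in a fixed ball of radius $\gamma\sqrt\sigma$ and $\xi_2/\sqrt\mu$ lies in a fixed cube of side

$$(\mu+2Z)/\sqrt\mu+2t_k\le\gamma\sigma^{-1/2}.$$

Fubini's theorem gives $\mathbb E\operatorname{vol}T_k\le\gamma t_k^m\sigma^{-d/2}$. The process therefore stops after at most

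$$N(u)=\gamma\sum_kt_k^{-m-d}\operatorname{vol}T_k(u)<\infty$$

steps, and $\mathbb E\,N\le\gamma\sigma^{-d/2}\sum_kt_k^{-d}\le\gamma(\sigma\varepsilon)^{-d/2}$. ∎

## 6. Application to nonconvex programs

We now treat $v$ as a decision variable and consider

$$V(u,c)=\min_{v\in Q}\{p_R(u,v)-c\cdot v\}.\tag{6.1}$$

If (H) holds on $U\times Q$, then for $u\in U$ this is the problem of minimizing $f_0(v,x)-c\cdot v$ jointly in $(v,x)$, subject to the original constraints. Otherwise it is the penalized form of that problem.

Let $(u,c)$ be uniformly distributed on $U\times T$, where $T\subset\mathbb R^d$ is a closed axis-parallel cube of side $2\tau$. Put

$$W=3^de\Big(1+\frac{\mu}{2\tau}\Big)^d.$$

Call $(y,v)$ *stationary* if there is a $z$ with $(y,z)\in K_R(u,v)$ and $(z-c)\cdot(v'-v)\ge0$ for all $v'\in Q$.

**Theorem 4.** (a) *Every local minimizer in* (6.1) *belongs to a stationary pair. The mean number of stationary pairs is at most $W$.*

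(b) *Let $0<\beta<1$ and $\theta=\beta/(3(m+d)W)$. With probability at least $1-\beta$, there are a minimizer $v^*$ in* (6.1) *and a vector $y^*\in Y$ such that, for all $u'\in\mathbb R^m$ and $v\in Q$,*

$$p_R(u',v)-c\cdot v\ge V(u,c)+y^*\cdot(u'-u)-\frac{|u'-u|^2}{2\theta\lambda}+\frac{\theta\mu}2|v-v^*|^2.\tag{6.2}$$

Since $p\ge p_R$, inequality (6.2) also holds with $p$ on the left. If (H) holds on $U\times Q$, it shows that $y^*$ is an augmented multiplier vector for the nonconvex problem in the sense of [20, 21], with penalty parameter $1/(\theta\lambda)$.

**Proof.** Write $q=(u,-c)$, regard $V$ as a function of $q$, and let $D=U\times(-T)$. Let $\zeta_S(\xi)$ denote the component $\zeta$ of the parametrization of $G_S$. Since $\zeta_S^{-1}(D)\subset D+J(Y\times Q)$, estimate (3.2) yields

$$\sum_S\operatorname{vol}\zeta_S^{-1}(D)\le W\operatorname{vol}D.\tag{6.3}$$

Suppose $w=(y,v)$ is stationary, and let $S$ be the face having $v$ in its relative interior. Then $z-c$ is orthogonal to $S-v$, so Proposition 3 gives

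$$(w,q)\in G_S.\tag{6.4}$$

(a) By (3.5), $|\det\nabla\zeta_S|\le1$. The bound on the mean follows from (2.3), (6.3) and (6.4).

If $v$ is a local minimizer, fix a primal solution $x$ at $(u,v)$. The upper estimate in (2.2), applied along segments from $v$, implies

$$\max_y\,(\nabla_vL(v,x,y)-c)\cdot(v'-v)\ge0\quad\text{for all }v'\in Q,$$

where $y$ ranges over the dual solutions at $(u,v)$. By the minimax theorem, one $y$ works for every $v'$.

(b) We touch $V$ from below by paraboloids, as in the Alexandrov–Bakelman–Pucci method (cf. [23]). Proposition 2 takes the place of an elliptic equation. Call $(w,q)$ a *contact pair* if

$$V(q')\ge V(q)+w\cdot(q'-q)-\frac1{2\theta}\|q'-q\|_*^2\quad\text{for all }q'.\tag{6.5}$$

Let $w=(y^*,v^*)$ in such a pair, and let $\bar v$ be any minimizer in (6.1). We have $V(u,c')\le V(u,c)-(c'-c)\cdot\bar v$ for all $c'$, and comparison with (6.5) forces $v^*=\bar v$. Next, insert $V(u',c')\le p_R(u',v)-c'\cdot v$ into (6.5) and choose $c'=c+\theta\mu(v-v^*)$. The result is (6.2).

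We claim that $w$ is stationary. Setting $v=v^*$ in (6.2) and using convexity in $u$, we find that $y^*$ is a subgradient of $p_R(\cdot,v^*)$ at $u$. Hence $y^*$ belongs to $Y$ and is a dual solution. Let $x$ be a primal solution at $(u,v^*)$. For $v\in Q$ put $u'=u+F(v^*,x)-F(v,x)$. Then

$$p_R(u',v)\le p_R(u,v^*)+f_0(v,x)-f_0(v^*,x),$$

and (6.2) gives

$$L(v,x,y^*)-L(v^*,x,y^*)-c\cdot(v-v^*)\ge-\frac{M^2}{2\theta\lambda}|v-v^*|^2.$$

Letting $v$ approach $v^*$ along segments proves the claim.

It remains to estimate the measure of the set $D'$ of points $q\in D$ that occur in contact pairs. Divide the contact pairs with $q\in D$ according to the face $S$ having $v^*$ in its relative interior. By (6.4), they are parametrized by Borel sets $E_S\subset\zeta_S^{-1}(D)$. The function $V$ is Lipschitzian, and wherever it is differentiable, (6.5) forces $w=\nabla V(q)$. Almost every $q\in D'$ is thus counted exactly once, and (2.3) gives

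$$\sum_S\int_{E_S}|\det\nabla\zeta_S|=\operatorname{vol}D'.\tag{6.6}$$

For any $\eta\in\mathbb R^{m+d}$, the function $V(q)+\|q-\eta\|_*^2/(2\theta)$ has a minimizer $q$. This yields a contact pair with

$$\eta=q+\theta Jw=(1-\theta)\zeta_S(\xi)+\theta\xi.$$

Since $w\in Y\times Q$, we have $q\in D$ whenever $\eta$ belongs to

$$D_\theta=\{\eta:\eta-\theta J(Y\times Q)\subset D\}.$$

This set contains the product of a ball of radius $\sigma(1-\theta/m)$ and a cube of side $2\tau-\theta\mu$. Hence

$$\operatorname{vol}D_\theta\ge\Big(1-\theta-\frac{d\theta\mu}{2\tau}\Big)\operatorname{vol}D\ge(1-\theta W)\operatorname{vol}D.$$

In the operator norm induced by $\|\cdot\|_*$, the matrices $\nabla\zeta_S$ and $(1-\theta)\nabla\zeta_S+\theta I$ have norm at most 1 and differ by at most $2\theta$. Replacing one column at a time in an orthonormal basis, we see that their determinants differ by at most $2\theta(m+d)$. By (2.3), (6.3) and (6.6),

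$$\operatorname{vol}D_\theta\le\sum_S\int_{E_S}\big|\det\big((1-\theta)\nabla\zeta_S+\theta I\big)\big|\le\operatorname{vol}D'+2\theta(m+d)W\operatorname{vol}D.$$

Thus $\operatorname{vol}D'\ge(1-3\theta(m+d)W)\operatorname{vol}D=(1-\beta)\operatorname{vol}D$. ∎

To exploit (6.2), we use a lower bound in which the multiplier varies over a cell. Related bounds for linear programs with one matrix parameter appear in [15]. For a cube $B\subset Q$ with diameter $\Delta$ and vertices $v_k$, define

$$b(B)=\max_{\bar y,\,y_1,\dots,y_{2^d}\in Y}\ \min_k\big\{\varphi(y_k,v_k)+y_k\cdot u-c\cdot v_k-M\Delta|y_k-\bar y|\big\}-\frac\kappa2\Delta^2.\tag{6.7}$$

This is a concave maximization in $(2^d+1)m$ variables. Evaluating its objective requires only minimizations of the convex Lagrangian over $C$.

**Proposition 4.** *For every $v\in B$,*

$$b(B)\le p_R(u,v)-c\cdot v\le b(B)+(Z+|c|)\Delta+\tfrac\kappa2\Delta^2.\tag{6.8}$$

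*If* (6.2) *holds with $0<\theta\le1$, then*

$$b(B)\ge V(u,c)+\frac{\theta\mu}2\operatorname{dist}(v^*,B)^2-\frac{\mu}{4\theta}\Delta^2.\tag{6.9}$$

**Proof.** Write $v=\sum\omega_kv_k$ as a convex combination. Given $\bar y$ and the $y_k$, put $y=\sum\omega_ky_k$, and let $x$ minimize $L(v,\cdot,y)$. Then

$$
\begin{aligned}
\sum\omega_k\varphi(y_k,v_k)&\le\sum\omega_k\big[L(v_k,x,\bar y)+(y_k-\bar y)\cdot F(v_k,x)\big]\\
&\le\varphi(y,v)+\tfrac\kappa2\Delta^2+M\Delta\sum\omega_k|y_k-\bar y|.
\end{aligned}
$$

Together with (2.1), this proves the first inequality in (6.8). For the second, take $\bar y$ and all the $y_k$ equal to a dual solution at $(u,v)$, and use the fact that $\varphi$ is $Z$-Lipschitzian in $v$.

By the minimax theorem,

$$\min_{u'}\Big\{p_R(u',v)-y^*\cdot(u'-u)+\frac{|u'-u|^2}{2\theta\lambda}\Big\}=\max_{y\in Y}\Big\{\varphi(y,v)+y\cdot u-\frac{\theta\lambda}2|y-y^*|^2\Big\}.$$

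Thus (6.2) supplies at each vertex a point $y_k\in Y$ with

$$\varphi(y_k,v_k)+y_k\cdot u-c\cdot v_k\ge V(u,c)+\frac{\theta\mu}2|v_k-v^*|^2+\frac{\theta\lambda}2|y_k-y^*|^2.$$

Use these points in (6.7), with $\bar y=y^*$. Inequality (6.9) follows because $\frac{\theta\lambda}2r^2-M\Delta r\ge-\frac{M^2\Delta^2}{2\theta\lambda}$ for all $r$, and $\frac{M^2}{2\theta\lambda}+\frac\kappa2\le\frac\mu{4\theta}$. ∎

The algorithm maintains a partition of $Q$ into dyadic cubes, starting with $Q$ alone. At each step it selects a cube $B$ with least $b(B)$. If $(Z+|c|)\Delta+\frac\kappa2\Delta^2\le\varepsilon$, it stops and returns any point of $B$. Otherwise it splits $B$ into $2^d$ equal cubes. It needs no knowledge of $\sigma$, $\tau$ or $\beta$.

**Theorem 5.** *For every $(u,c)$ and $\varepsilon>0$, the algorithm returns a point within $\varepsilon$ of the global minimum value in* (6.1). *For $0<\beta<1$, with probability at least $1-\beta$ and simultaneously for all $\varepsilon>0$, the number of splittings is at most*

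$$\Big(2+\frac{6\sqrt d\,(m+d)W}{\beta}\Big)^d\left\lceil\log_2\Big(1+\frac{\sqrt d\,(Z+|c|)+\kappa d}{\varepsilon}\Big)\right\rceil.\tag{6.10}$$

*Each splitting requires the solution of $2^d$ convex problems* (6.7). *For fixed $d$, the first factor is polynomial in $m,R,M,\kappa,1/\sigma,1/\tau,1/\beta$ and independent of $n$.*

**Proof.** Some cube of the partition contains a minimizer. By (6.8), the selected cube therefore has $b(B)\le V(u,c)$, and the stopping rule guarantees accuracy $\varepsilon$. Cubes of side $2^{-j}$ satisfy that rule once $j$ reaches the second factor in (6.10). This factor thus bounds the number of levels at which splitting occurs.

On the event of Theorem 4(b), inequality (6.9) shows that every selected cube has $\operatorname{dist}(v^*,B)\le\Delta/\theta$. At any one level, at most $(2+2\sqrt d/\theta)^d$ cubes have this property. Substituting the value of $\theta$ gives (6.10). ∎

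## 7. Exceptional right-hand sides

The power of $\varepsilon$ in Theorem 3 is optimal. Take $C=\{(x_0,x):|x|^2\le x_0\le d\}$, $f_0=x_0-2v\cdot x$, and a single constraint that is never active. Then $f_0-p\ge|v-x|^2$, so (4.3) requires the balls of radius $\sqrt\varepsilon$ about the points $x$ of the columns to cover $Q$.

The last result shows that the averaging in Theorems 2 and 3 is indispensable. Their powers of $1/\sigma$ also cannot be replaced by smaller ones valid for all $m$; for Theorem 3, take $\sigma=\varepsilon$.

**Proposition 5.** *For every $\alpha\in(0,1)$ and every $d$, there is a program satisfying* (A), *with data affine in $v$ and in $x$ separately, such that* (H) *holds for $|u|\le1$, $v\in Q$. For some $\gamma>0$ it has the following properties.*

(i) *For $|u|\le1$, every set $A$ satisfying* (4.3) *has at least $\gamma(\varepsilon+|u|)^{-d/(1+\alpha)}$ elements.*

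(ii) *When $d=1$, the derivative of $p(0,\cdot)$ is nowhere differentiable. For small $u\neq0$, the derivative of $p(u,\cdot)$ has variation at least $\gamma|u|^{-(1-\alpha)/(1+\alpha)}$.*

**Proof.** Choose an integer $N$ with $N^\alpha\ge64$, and fix base-$N$ digits $s_1,s_2,\dots$ for each $s\in[0,1]$. Weighting the scales geometrically, as in Assouad's embedding [2], put

$$k(s,t)=\sum_{i,l\ge1}8^{-i-l}\big[\operatorname{sgn}(t_l-s_i)-e_{il}\big],\qquad e_{il}=\begin{cases}\operatorname{sgn}(t_l-t_i),&i<l,\\ \operatorname{sgn}(s_l-s_i),&i\ge l.\end{cases}$$

Grouping the first part of the sum by the value of $t_l$ shows that $k$ is a function of $s$ plus a sum of $N+1$ products of a function of $s$ and a function of $t$. All these functions are bounded.

Suppose $s\ne t$ first differ in digit $j$. The terms with $\min(i,l)<j$ vanish. The term $i=l=j$ equals $64^{-j}\operatorname{sgn}(t-s)$. The others total at most $2((8/7)^2-1)64^{-j}<\frac23\,64^{-j}$ in absolute value. Since $|t-s|\le N^{1-j}$,

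$$k(s,t)(t-s)\ge|t-s|^{1+\alpha}/192.$$

Let $g(t)=\sum_{j\ge1}2^{-(1+\alpha)j}\cos(2^{j+1}\pi t)$. Its derivative is $\alpha$-Hölder continuous and nowhere differentiable [12]. Adding a large multiple of $k(s,t)$ to $g'(s)$, we obtain bounded functions $a_0(s)\in\mathbb R$ and $a(s),y(t)\in\mathbb R^{N+1}$ such that

$$g(s)+[a_0(s)+a(s)\cdot y(t)](t-s)\ge g(t)+|t-s|^{1+\alpha}.\tag{7.1}$$

For $d=1$, let $(x_1,x_2,x_3,x_4)$ range over the closed convex hull of the points

$$\big(g(s)-sa_0(s),\ a_0(s),\ -sa(s),\ a(s)\big),\qquad s\in[0,1].$$

Let $(x_5,x_6)\in\mathbb R^{N+1}\times\mathbb R$ satisfy $|x_5|\le r$ and $\sup_ty(t)\cdot x_5\le x_6\le r\sup_t|y(t)|$. These conditions define $C$. Take

$$f_0=x_1+vx_2+x_6,\qquad F=x_3+vx_4-x_5,$$

with equality constraints. For large $r$ the problem is feasible whenever $|u|\le2$.

Affine inequalities pass to closed convex hulls. Hence (7.1) implies, for all $x\in C$, that $D_t(x):=L(t,x,y(t))-g(t)$ satisfies

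$$D_t(x)\ge0,\qquad D_t(x)+D_{t'}(x)\ge(|t-t'|/2)^{1+\alpha}.\tag{7.2}$$

The generating point $s=t$, with $x_5=0$ and $x_6=0$, is feasible for $(\mathrm P_{0,t})$ and costs $g(t)$. Thus $p(0,t)=g(t)$.

For general $d$, add $d$ independent copies, one for each coordinate of $v$. Then (7.2) holds for the sum of the functions $D$, with the maximum norm of $t-t'$. The proof of Proposition 1(iii) gives (H) for $|u|\le1$ when $R$ is large. We take $R$ large enough that all the vectors $y(t)$ also belong to $Y$.

If (4.3) holds, then for each $t\in Q$ some $x\in A$ has $D_t(x)\le\varepsilon+2R|u|$. By (7.2), the parameters served by one column form a set of diameter at most $2(2\varepsilon+4R|u|)^{1/(1+\alpha)}$ in the maximum norm. This proves (i).

For $d=1$ we have $|p(u,\cdot)-g|\le R|u|$. Two integrations by parts give

$$\tfrac12\,2^{-(1+\alpha)j}-R|u|\le\int_0^1p(u,t)\cos(2^{j+1}\pi t)\,dt\le4^{-j}\operatorname{Var}\partial_vp(u,\cdot).$$

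Taking the largest $j$ with $2^{-(1+\alpha)j}\ge4R|u|$ proves (ii). ∎
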